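# One Error Term Suffices: A Block Analysis of Asynchronous Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short common proof of the convergence theorems of Mania et al. for Hogwild!, asynchronous stochastic coordinate descent, and the asynchronous sparse SVRG method KroMagnon. During a block of consecutive iterations, all iterates and all values read from memory lie in one axis-parallel box. The diagonal of this box is the only error term that needs a bound. We recover the three theorems in their original model of asynchrony, with their original rates. For the last two methods the proof allows larger delays and needs no bound on the gradients. For KroMagnon, a short addition also removes the assumption that reads are independent of samples.

## 1 Introduction

In a lock-free stochastic method, several cores read and update a shared vector without waiting for each other. A core may read a mixture of old and new coordinates, and may even see updates that were sampled after its own.

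Mania, Pan, Papailiopoulos, Recht, Ramchandran and Jordan [1] proved that three such methods match serial convergence bounds when the number $\tau$ of overlapping iterations is moderate. Their proof advances one iteration at a time and produces three error terms. One of these couples a stale update with a collision between two samples. To obtain linear rates, they decouple this term separately and unroll a pair of recursions over wider and wider time intervals.

In this paper we advance by a block of about $10\tau$ iterations at a time. Everything relevant to a block lies in a box, and the three errors merge into one, the diagonal of the box. For Hogwild! we bound the diagonal by counting collisions. For the other two methods we evaluate all updates near the block at a single earlier point and apply the triangle inequality.

This proves all three main theorems of [1], as summarized below. The notation is defined in the following sections, and absolute constants are omitted.

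| Method | Iterations, here and in [1] | Bound on $\tau$ in [1] | Bound on $\tau$ here |
|---|---|---|---|
| Hogwild! | $\frac{M^2}{\epsilon m^2}\log\frac{a_0}{\epsilon}$ | $\min\{\frac n\Delta,\frac{M^2}{\epsilon m^2}\}$ | the same |
| ASCD | $d\kappa^2\log\frac{a_0}{\epsilon}$ | $\min\{\frac{\kappa\sqrt d}{\ell},d^{1/6}\}$ | $\min\{\kappa\sqrt d,d\}$ |
| KroMagnon | $\kappa^2\log\frac{a_0}{\epsilon}$ | $\min\{\frac\kappa\ell,(\frac n\Delta)^{1/6}\}$ | $\min\{\kappa,(\frac n\Delta)^{1/2}\}$ |

Here $\ell\ge1$ is the depth of the unrolling in [1], which is logarithmic in $1/\epsilon$. Our proofs invoke no result from the literature.

### 1.1 Related work

The bounded-delay model goes back to the work collected by Bertsekas and Tsitsiklis [2]. Hogwild! is due to Niu et al. [3] and SVRG to Johnson and Zhang [4]. Liu and Wright [5] analyzed asynchronous coordinate descent with inconsistent reads.

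The closest simplification of [1] is by Leblond, Pedregosa and Lacoste-Julien [6]. They let each core read the whole vector before it samples, which removes the dependence on later samples. They also dispense with gradient bounds and, for convex terms, obtain a better dependence on $\kappa$ than [1] or the present paper. They leave open how to analyze KroMagnon when the read depends on the sample [6, footnote 9]; see also [7].

Stich, Mohtashami and Jaggi [8], building on [9], treat delays and minibatches together in the same read-first model. Feyzmahdavian and Johansson [10] shorten several asynchronous proofs through lemmas on delayed sequences, and allow nearly linear delays for coordinate updates. Cheung, Cole and Tao [11] analyze coordinate descent with larger steps than ours, including a more involved treatment of sample-dependent reads.

Several of our ingredients are borrowed. From [1] we take the perturbed iterates, the ordering by sampling time, the variance bound for sparse SVRG, and the idea of comparing a read with an earlier state. Freezing an iterate over a time window is classical in stochastic approximation [12], and boxes are a familiar tool for asynchronous iterations [2]. We exploit sparsity through the inequality $(\mathbb EY)^2\le\Pr(Y\ne0)\,\mathbb EY^2$, as in [8]. Our final comparison with a decaying sequence is in the spirit of [10]. What we add is the reduction of the whole analysis to one quantity that can be bounded in terms of itself.

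## 2 Blocks of Perturbed Iterates

**Preliminaries and notation.** Let $f:\mathbb R^d\to\mathbb R$ be differentiable and $m$-strongly convex with minimizer $x^*$, so that
$$\langle\nabla f(x),x-x^*\rangle\ge m\|x-x^*\|^2.$$
A *sample* $s$ is drawn uniformly from a finite indexed family of sets of coordinates. The update direction $g(x,s)$ vanishes outside $s$ and satisfies $\mathbb E_s\,g(x,s)=\nabla f(x)$. For independent samples $s,s'$, put
$$p_v=\Pr(v\in s),\qquad p=\max_v p_v,\qquad \rho=\Pr(s\cap s'\neq\emptyset).$$
Two samples that both contain $v$ intersect, so $p^2\le\rho$.

We write $|x|$ for the vector of absolute values of the coordinates of $x$. For a random vector $X$ we use the norm $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. Throughout, $c=10^{-4}$. We have not optimized constants.

**The asynchronous model.** The model is that of [1]. The memory starts at a fixed point $x_0$. Iterations $j=0,\dots,T-1$ are numbered in the order in which their samples $s_j$ are drawn. The samples $s_j,s_{j+1},\dots$ are independent of each other and of everything that happens before $s_j$ is drawn.

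Let $\bar x_j$ be the contents of the memory just before $s_j$ is drawn. Let $\hat x_j$ consist of the values read by iteration $j$, completed by $\bar x_j$ in the coordinates it does not read. The iteration computes $g_j=g(\hat x_j,s_j)$ and adds $-\gamma g_j$ to the memory, one coordinate at a time.

**Assumption 1.** For each $j$, the read $\hat x_j$ and the sample $s_j$ are independent.

**Assumption 2.** Additions to a coordinate are atomic, and none is lost.

**Assumption 3.** There is an integer $\tau\ge1$ such that iteration $i$ ends before iteration $j$ begins whenever $j>i+\tau$.

In [1], each iteration is assumed to overlap at most $\tau$ others. This implies Assumption 3 when iterations begin by sampling: if $i<j$ overlap, then all of $i+1,\dots,j$ overlap $i$. When iterations begin by reading, as in Section 4, every intermediate iteration overlaps $i$ or $j$. Assumption 3 then holds with $2\tau$, which only changes constants. The case of no overlaps is the serial method.

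The perturbed iterates are defined by
$$x_{j+1}=x_j-\gamma g_j,\qquad a_j=\mathbb E\|x_j-x^*\|^2.$$
By Assumption 2, $x_T$ is the output. There are finitely many sample sequences and finitely many orders of reads and writes, so all expectations below are finite.

**Blocks and boxes.** Split the iterations into consecutive blocks $I_b=\{t_b,\dots,t_{b+1}-1\}$, where $0=t_0<\dots<t_N=T$, with lengths between $10\tau$ and $20\tau$. If $T<10\tau$, use a single block. The *window* $W_b$ consists of the iterations whose index is within $\tau$ of $I_b$. In both cases,
$$|W_b|\le\tfrac65|I_b|\le24\tau.\tag{2.1}$$
Define
$$V_b=\gamma\sum_{i\in W_b}|g_i|,\qquad \delta_b=\|V_b\|_{\mathbb E},\qquad r_b=\|x_{t_b}-x^*\|_{\mathbb E},\qquad \eta_b=\gamma m|I_b|.$$
The number $\delta_b$ is our only error term.

**Lemma 1.** *In every execution, the points $x_i,x_{i+1},\hat x_i,\bar x_i$ with $i\in I_b$ lie in one axis-parallel box $Q_b$ whose side lengths are the coordinates of $V_b$.*

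*Proof.* Fix a coordinate $v$. In this coordinate, each listed point contains every update before $W_b$, no update after $W_b$, and some subset of the updates in $W_b$. The subset sums of the numbers $-\gamma[g_k]_v$, $k\in W_b$, lie in an interval of length $[V_b]_v$. ∎

**Lemma 2.** *If $\gamma m\tau\le c$, then*
$$r_{b+1}^2\le\left(1-\tfrac32\eta_b\right)r_b^2+2.1\,\delta_b^2.\tag{2.2}$$

*Proof.* Let $i\in I_b$, and let $z_i$ be any point of $Q_b$. The midpoint of $x_i$ and $x_{i+1}$ also lies in $Q_b$, so
$$\|x_{i+1}-x^*\|^2-\|x_i-x^*\|^2=-2\gamma\Big\langle g_i,\frac{x_i+x_{i+1}}2-x^*\Big\rangle\le-2\gamma\langle g_i,z_i-x^*\rangle+2\gamma\langle|g_i|,V_b\rangle.$$
Sum over the block and take expectations. Since $\gamma\sum_{i\in I_b}|g_i|\le V_b$ coordinatewise,
$$r_{b+1}^2\le r_b^2-2\gamma\sum_{i\in I_b}\mathbb E\langle g_i,z_i-x^*\rangle+2\delta_b^2.\tag{2.3}$$

Choose $z_i=\hat x_i$ and put $D=\|\hat x_i-x^*\|_{\mathbb E}$. Lemma 1 gives $r_b^2\le(D+\delta_b)^2\le\frac43D^2+4\delta_b^2$. By Assumption 1 and strong convexity,
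$$\mathbb E\langle g_i,\hat x_i-x^*\rangle=\mathbb E\langle\nabla f(\hat x_i),\hat x_i-x^*\rangle\ge mD^2\ge m\left(\tfrac34r_b^2-3\delta_b^2\right).$$
Insert this in (2.3). The coefficient of $\delta_b^2$ becomes $2+6\eta_b\le2+120c\le2.1$. ∎

**The error budget.** Given $\epsilon>0$, our goal for each method is
$$a_T\le\max\{e^{-\gamma mT/10}a_0,\ \epsilon\}.\tag{2.4}$$
Accordingly, define a target $R_b>0$ for $r_b$ and a budget $\beta_b>0$ for $\delta_b$ by
$$R_b^2=\max\{e^{-\gamma mt_b/10}a_0,\ \epsilon\},\qquad \beta_b^2=\tfrac23\eta_bR_b^2.$$
Then $r_0\le R_0$, and (2.4) says that $r_N\le R_N$. We have
$$\left(1-\tfrac32\eta_b\right)R_b^2+2.1\,\beta_b^2=\left(1-\tfrac{\eta_b}{10}\right)R_b^2<e^{-\eta_b/10}R_b^2\le R_{b+1}^2.$$
Hence (2.2) shows that, for every $K>0$,
$$r_b\le KR_b\ \text{ and }\ \delta_b\le K\beta_b\quad\Longrightarrow\quad r_{b+1}<KR_{b+1}.\tag{2.5}$$

## 3 Analyzing Hogwild!

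Let $f=\frac1n\sum_sf_s$ be an average of $n$ terms, where $f_s$ depends only on the coordinates in $s$. In Hogwild!, a core draws $s$, reads the coordinates in $s$, and uses $g(x,s)=\nabla f_s(x)$.

Let $\Delta$ be the average number of other terms with which a term shares a coordinate. As in [1], assume $\Delta\ge1$, so that $\rho\le(1+\Delta)/n\le2\Delta/n$. In this section we also assume, as in [1], that $\|g_j\|\le M$ for all $j$.

**Theorem 3.** *Hogwild! satisfies (2.4) whenever*
$$\gamma\le\min\left\{\frac{5\epsilon m}{9M^2(1+24\tau\rho)},\ \frac c{m\tau}\right\}.\tag{3.1}$$
*In particular, if $\tau\le c\min\{n/\Delta,\ M^2/(\epsilon m^2)\}$, then the step size $\gamma=\epsilon m/(2M^2)$ gives $\mathbb E\|x_T-x^*\|^2\le\epsilon$ for all*
$$T\ge\frac{20M^2}{\epsilon m^2}\log\frac{a_0}\epsilon.$$

*Proof.* The product $\langle|g_i|,|g_k|\rangle$ is at most $M^2$, and it vanishes unless $s_i$ meets $s_k$. With $w=|W_b|$, (2.1) and (3.1) give
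$$\delta_b^2\le\gamma^2M^2w(1+w\rho)\le\tfrac23\eta_b\epsilon\le\beta_b^2.$$
Induction on $b$, using (2.5) with $K=1$, proves (2.4). In the special case, $24\tau\rho\le48c\le\frac19$ and $\gamma m\tau\le c$, so (3.1) holds. ∎

As in [1], the exact step size $\epsilon m/(2M^2)$ goes with a small enough constant in the bound on $\tau$. By (3.1), any larger constant costs only a constant factor in $\gamma$ and $T$.

## 4 Asynchronous Coordinate Descent

Suppose that $\nabla f$ is $L$-Lipschitz, and let $\kappa=L/m$. In asynchronous stochastic coordinate descent (ASCD), as specified in [1, Algorithm 2], a core first reads the whole vector and then draws a uniform coordinate $s$. It uses $g(x,s)=d\,[\nabla f(x)]_s\,e_s$, where $e_s$ is the corresponding basis vector.

**Theorem 4.** *Let $C>0$ and $\tau\le C\min\{\kappa\sqrt d,\ d\}$. Then ASCD with step size $\gamma=\frac{c}{(1+C)dL\kappa}$ satisfies $\mathbb E\|x_T-x^*\|^2\le\epsilon$ for all*
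$$T\ge\frac{10(1+C)}c\,d\kappa^2\log\frac{a_0}\epsilon.$$

We deduce this from a statement that also covers KroMagnon. It concerns any method for which there are constants $\Lambda\ge m$ and $\sigma\ge0$ with
$$\|g(x,s)\|_{\mathbb E}\le\sigma+\Lambda\|x-x^*\|\qquad\text{for every fixed }x,\tag{4.1}$$
$$\|g(\hat x_i,s_i)-g(\bar x_k,s_i)\|_{\mathbb E}\le\Lambda\|\hat x_i-\bar x_k\|_{\mathbb E}\qquad\text{for all }k\le i.\tag{4.2}$$

**Theorem 5.** *Assume (4.1) and (4.2), and put $H=\Lambda+\sigma/\sqrt\epsilon$. Then (2.4) holds whenever*
$$\gamma\le c\min\left\{\frac m{(1+\tau p)H^2},\ \frac1{\tau\Lambda}\right\}.\tag{4.3}$$

*Proof of Theorem 4.* For fixed $x$ and $y$,
$$\mathbb E_s\|g(x,s)-g(y,s)\|^2=d\,\|\nabla f(x)-\nabla f(y)\|^2\le dL^2\|x-y\|^2.$$
Taking $y=x^*$ gives (4.1) with $\Lambda=\sqrt d\,L$ and $\sigma=0$. Both $\hat x_i$ and $\bar x_k$ are determined before $s_i$ is drawn, so conditioning on them gives (4.2). Since $p=1/d$, the stated step size satisfies (4.3), and Theorem 5 applies. ∎

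### 4.1 Proof of Theorem 5

We bound the error of a block by the error it would have if all its updates were computed at one point, plus a small multiple of the nearby errors. Put $\delta_{-1}=\delta_N=0$.

**Lemma 6.** *With $w=|W_b|$,*
$$\delta_b\le\gamma\sqrt{w(1+wp)}\,(\sigma+\Lambda r_b)+2\gamma w\Lambda\,(\delta_{b-1}+\delta_b+\delta_{b+1}).$$

*Proof.* Let $z=\bar x_k$, where $k=\min W_b$, and let $\delta=\delta_{b-1}+\delta_b+\delta_{b+1}$. The window $W_b$ is covered by $I_b$ and its neighboring blocks, and consecutive boxes share an iterate. Lemma 1 therefore gives
$$\|z-x^*\|_{\mathbb E}\le r_b+\delta,\qquad\|\hat x_i-z\|_{\mathbb E}\le\delta\quad(i\in W_b).$$
By the triangle inequality and (4.2),
$$\delta_b\le\gamma\Big\|\sum_{i\in W_b}|g(z,s_i)|\Big\|_{\mathbb E}+\gamma w\Lambda\delta.$$

Condition on $z$ and fix a coordinate $v$. The numbers $|[g(z,s_i)]_v|$, $i\in W_b$, are independent copies of a variable $Y$ that is nonzero with probability at most $p$. Cauchy–Schwarz gives $(\mathbb EY)^2\le p\,\mathbb EY^2$. Their sum thus has second moment at most $q\,\mathbb EY^2$, where $q=w+w(w-1)p$. Sum over $v$, apply (4.1), and average over $z$ to obtain
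$$\Big\|\sum_{i\in W_b}|g(z,s_i)|\Big\|_{\mathbb E}\le\sqrt q\,(\sigma+\Lambda r_b+\Lambda\delta).$$
The lemma follows because $q\le w(1+wp)$ and $q\le w^2$. ∎

#### 4.1.1 Combining the bounds

Since $\Lambda\ge m$, condition (4.3) gives $\gamma m\tau\le c$, so (2.5) is available. Let $K$ be the least number $\ge1$ such that
$$r_b\le KR_b\quad(0\le b\le N),\qquad\delta_b\le K\beta_b\quad(0\le b<N).\tag{4.4}$$
Suppose that $K>1$. We show that all of these finitely many inequalities are strict, which contradicts the choice of $K$.

The inequalities for $r_b$ are strict by $r_0\le R_0$ and (2.5). For $\delta_b$ we use three facts.

- Since $R_b\ge\sqrt\epsilon$, we have $\sigma+\Lambda r_b\le KHR_b$.
- By (2.1) and (4.3), we have $\gamma^2w(1+wp)H^2\le30c\,\eta_b$ and $2\gamma w\Lambda\le48c$.
- Between adjacent blocks, $\eta_b$ and $R_b^2$ each change by a factor of at most $2$. Hence so does $\beta_b$, and $\delta_{b-1}+\delta_b+\delta_{b+1}\le5K\beta_b$.

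Lemma 6 now gives
$$\delta_b\le\left(\sqrt{45c}+240c\right)K\beta_b<K\beta_b.$$
Therefore $K=1$, and $r_N\le R_N$ is (2.4). ∎

## 5 Asynchronous Sparse SVRG

Let $f=\frac1n\sum_sf_s$ be as in Section 3, with each $\nabla f_s$ being $L$-Lipschitz, and let $\kappa=L/m$. The terms need not be convex, and their gradients need not be bounded.

KroMagnon runs in epochs. An epoch starts with the memory at a point $y$ and computes $\nabla f(y)$. It then performs $S$ asynchronous iterations, sampling and reading as Hogwild! does, with
$$g(x,s)=\nabla f_s(x)-\nabla f_s(y)+D_s\nabla f(y).$$
Here $D_s$ is diagonal, with entry $1/p_v$ for $v\in s$ and $0$ otherwise. Strong convexity forces every $p_v>0$, so $\mathbb E_sD_s$ is the identity and $g$ is unbiased. The next epoch starts once all writes are complete. Let $y_E$ be the memory after $E$ epochs, with $y_0=x_0$.

**Theorem 7.** *Let $C>0$ and $\tau\le C\min\{\kappa,\ 1/p\}$. Run KroMagnon with*
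$$\gamma=\frac c{9(1+C)L\kappa},\qquad S=\left\lceil\frac{14}{\gamma m}\right\rceil=O\big((1+C)\kappa^2\big).$$
*Then $\mathbb E\|y_E-x^*\|^2\le4^{-E}a_0$. In particular, $E\ge\log_4(a_0/\epsilon)$ epochs give accuracy $\epsilon$.*

Since $1/p\ge\rho^{-1/2}\ge\sqrt{n/(2\Delta)}$ and $n\ge\Delta$, this covers the range $\tau=O(\min\{\kappa/\ell,(n/\Delta)^{1/6}\})$ of [1]. The assumptions of Section 2 apply within each epoch, given its starting point. Appendix A shows that Assumption 1 can be dropped.

### 5.1 Proof of Theorem 7

Condition on the history before an epoch, so that $y$ is fixed. If $y=x^*$, every update is zero, so assume $y\ne x^*$.

Fix a coordinate $v$. The variable $X=[\nabla f_s(y)-\nabla f_s(x^*)]_v$ vanishes unless $v\in s$, and its mean is $\mu=[\nabla f(y)]_v$. Hence
$$\mathbb E\,[g(x^*,s)]_v^2=\mathbb E\Big(X-\frac{\mu}{p_v}\mathbf 1_{v\in s}\Big)^2=\mathbb EX^2-\frac{\mu^2}{p_v}\le\mathbb EX^2.$$
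Summing over $v$ gives $\|g(x^*,s)\|_{\mathbb E}\le L\|y-x^*\|$. Each map $g(\cdot,s)$ is $L$-Lipschitz, so (4.1) and (4.2) hold with $\Lambda=L$ and $\sigma=L\|y-x^*\|$.

Apply Theorem 5 to the epoch, with target accuracy $\frac14\|y-x^*\|^2$. Then $H=3L$, and the stated step size satisfies (4.3). Since $e^{-\gamma mS/10}\le e^{-1.4}<\frac14$, the epoch ends with mean squared distance at most $\frac14\|y-x^*\|^2$ from $x^*$. Take expectations and iterate over the epochs. ∎

### 5.2 Comparison with earlier analyses

- The Hogwild! proof in [1] was already short, and the saving there is modest. One collision count replaces the bounds on three error terms, and no matrices describing partial writes are needed.
- For ASCD and KroMagnon, Lemma 6 and one extremal argument replace the nested intervals, the factorial sums, and the separate cross-term estimates of [1, Sections 4–5 and Appendix B]. Those steps were the source of the gradient bound, the factor $\ell$, and the exponent $1/6$.
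- The simplifications in [6, 8] reorder each iteration so that reads cannot depend on later samples. Here no reordering is needed, because the box treats earlier and later updates alike. We also need no auxiliary Lyapunov function and no general lemma on delayed recursions.

## 6 Conclusions and Open Problems

The three convergence theorems of [1] follow from one block inequality and two estimates of the size of a box. Two questions remain.

1. Like [1], we use steps of order $1/(L\kappa)$ for KroMagnon. For convex terms, can a block argument reach steps of order $1/L$, and thus the rates of [6], without Assumption 1?
2. Does the argument extend to asynchronous SAGA, where the table of stored gradients is also read inconsistently?

## Appendix A: Dropping the Independence Assumption

Assumption 1 holds by construction for ASCD. It can fail when a core samples first and reads only the coordinates it needs. We used it once, in Lemma 2, and the following lemma replaces that step. As in [1, Appendix A], we compare the read with $\bar x_i$, which is always independent of $s_i$.

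**Lemma 8.** *If (4.2) holds and $\gamma\tau(m+p\Lambda^2/m)\le2c$, then (2.2) holds without Assumption 1.*

*Proof.* Choose $z_i=\bar x_i$ in (2.3), and put $D=\|\bar x_i-x^*\|_{\mathbb E}$. The vector $g_i-g(\bar x_i,s_i)$ is supported on $s_i$. By (4.2) and Lemma 1, its $\|\cdot\|_{\mathbb E}$-norm is at most $\Lambda\delta_b$. Since $\bar x_i$ is independent of $s_i$, the restriction of $\bar x_i-x^*$ to $s_i$ has $\|\cdot\|_{\mathbb E}$-norm at most $\sqrt p\,D$. Strong convexity at $\bar x_i$ and Cauchy–Schwarz give
$$\mathbb E\langle g_i,\bar x_i-x^*\rangle\ge mD^2-\sqrt p\,\Lambda D\delta_b\ge\tfrac9{10}mD^2-\frac{5p\Lambda^2}{2m}\delta_b^2.$$
Moreover, $r_b^2\le(D+\delta_b)^2\le\frac65D^2+6\delta_b^2$, so $\frac9{10}D^2\ge\frac34r_b^2-\frac92\delta_b^2$. Substituting in (2.3),
$$r_{b+1}^2\le\left(1-\tfrac32\eta_b\right)r_b^2+\Big(2+\gamma|I_b|\big(9m+5p\Lambda^2/m\big)\Big)\delta_b^2.$$
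Since $|I_b|\le20\tau$, the last coefficient is at most $2+360c\le2.1$. ∎

**Corollary 9.** *Theorems 5 and 7 hold unchanged without Assumption 1. Theorem 3 holds without Assumption 1 if each $\nabla f_s$ is $L$-Lipschitz and, in addition, $\tau\le cM^2/(\epsilon pL^2)$.*

*Proof.* Condition (4.3) gives $\gamma\tau m\le c$ and $\gamma\tau p\Lambda^2/m\le c$, so Lemma 8 replaces Lemma 2 in the proof of Theorem 5. The verification of (4.1) and (4.2) for KroMagnon did not use Assumption 1, so Theorem 7 follows as before.

For Hogwild!, (4.2) holds with $\Lambda=L$. The same two inequalities follow from (3.1) and the extra bound on $\tau$, so Lemma 8 again applies. ∎

Since $p\le1$ and $m\le L$, the statement for Hogwild! includes the theorem of [1, Appendix A], whose range is $\tau=O(\min\{n/\Delta,\ M^2/(\epsilon L^2)\})$.
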